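# On the Sets of Local Saddle-Point Multipliers in Polynomial Constrained Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** For polynomial problems on $\mathbb R^n$ with $m\ge1$ constraints, we characterize the ways in which the set of saddle-point multipliers on a Euclidean ball can depend on the radius. It follows that the sets of local multipliers are exactly the convex semialgebraic sets, closed or not, which respect the sign conditions. Each is attained with $m+1$ variables, and this number is optimal. With more variables, each is attained in degree four, which is optimal for $m\ge 2$.

## 1 Introduction

This paper is about the shape of the set of Lagrange multipliers. The multipliers which make the Lagrangian stationary, as in Kuhn and Tucker [7], form a polyhedron. Those which give a saddle point form a convex subset of it, about which much less is evident when the problem is not convex.

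Using image space analysis [4], Moldovan and Pellegrini [9] characterized the existence of saddle-point multipliers by means of the tangent cone to the convexified image of the problem. To compare their condition with calmness, they restricted the problem to a ball of radius $\varepsilon$. This gives a whole family of cones, and a family of closed convex sets $\Lambda_\varepsilon$ of multipliers. Their local condition says that some $\Lambda_\varepsilon$ is nonempty. We ask the inverse question: *which families arise in this way, and what can the set $\Lambda_{\rm loc}=\bigcup_\varepsilon\Lambda_\varepsilon$ of local multipliers be?* This set need not be closed. For the problem of minimizing $-x^4$ subject to $-x^2\ge0$, one finds $\Lambda_\varepsilon=[\varepsilon^2,+\infty)$ and $\Lambda_{\rm loc}=(0,+\infty)$.

We answer the question for polynomial data on the whole of $\mathbb R^n$, where no geometry can be hidden in the domain. The closest results known to us are the following. For quadratic data, the multipliers solve a linear matrix inequality, and so form a spectrahedron [10]. Ahmadi and Zhang [1] characterized the local minima of cubics, and showed that the interior of any spectrahedron is a projection of the set of local minima of a cubic. Kummer, Plaumann and Vinzant [8, Theorem 3.1] represented every closed hyperbolicity cone as a linear section of a cone of nonnegative polynomials. Polynomial images of $\mathbb R^n$, without convexification, have been studied by Fernando and Gamboa [3]. Here a single polynomial map must produce a prescribed cone at every radius, and this is what allows us to prescribe which boundary points belong to $\Lambda_{\rm loc}$.

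In Section 2 we characterize the families of cones generated by the images of concentric balls under a polynomial map. In Section 3 we deduce which families of tangent cones, which families $(\Lambda_\varepsilon)$, and which pairs of global and local multiplier sets occur. With $m\geq1$ constraints, $m+1$ variables always suffice, and Section 4 shows that $m$ do not. In Section 5 we attain every possible $\Lambda_{\rm loc}$ in degree four, at the price of more variables. For equality constraints, we also find the least degree needed for each set whose closure is the unit ball. Section 6 determines, again for equality constraints, which sets remain possible under metric regularity.

The following notation is used:

- $B_\varepsilon$ is the open Euclidean ball with centre at the origin $O$ and radius $\varepsilon$;
- cl, int, conv and span denote closure, interior, convex hull and linear hull;
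- $\operatorname{cc}M$ is the smallest closed convex cone containing $M$;
- $T^\circ:=\{a:\langle a,z\rangle\le0\ \ \forall z\in T\}$ is the polar of a cone $T$;
- $0^+M$ is the recession cone of a nonempty closed convex set $M$, and $0^+M\cap(-0^+M)$ is its lineality space.

A set is *semialgebraic* if it is a finite union of sets $\{P=0,\ Q_1>0,\dots,Q_r>0\}$, where $P$ and the $Q_i$ are polynomials. It is *constructible* if it is a finite Boolean combination of sets $\{P=0\}$. A family $(M_\varepsilon)_{\varepsilon>0}$ is semialgebraic if $\{(\varepsilon,z):z\in M_\varepsilon\}$ is. We use freely the Tarski–Seidenberg theorem and semialgebraic dimension theory [2, Chapter 2], together with two further facts:

- a semialgebraic function of one variable grows at most polynomially at $+\infty$ [2, Proposition 2.6.1];
- if $U$ is semialgebraic and $a\in\operatorname{cl}U$, there is an analytic semialgebraic arc on $(-1,1)$ which sends $0$ to $a$ and $(0,1)$ into $U$ [2, Proposition 8.1.13].

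## 2 A condition for a family of cones to come from a polynomial map

**Theorem 2.1.** *Let $m\ge1$, and let $(T_\varepsilon)_{\varepsilon>0}$ be closed convex cones in $\mathbb R^{1+m}$. There exist $n$ and a polynomial map $\Phi:\mathbb R^n\to\mathbb R^{1+m}$ such that*
$$T_\varepsilon=\operatorname{cc}\Phi(B_\varepsilon)\qquad\forall\varepsilon>0\tag{1}$$
*if and only if:*

*(a) the family is semialgebraic;*

*(b) $T_\varepsilon=\operatorname{cl}\bigcup_{\delta<\varepsilon}T_\delta$ for every $\varepsilon$;*

*(c) $\operatorname{span}T_\varepsilon$ does not depend on $\varepsilon$.*

*In that case one can take $n=m+1$, with variables $x_0,\dots,x_m$, and $\Phi$ divisible by $x_0^2$.*

The proof needs three lemmas, in which (a)–(c) are assumed. Let $E$ be the common span. We suppose $E\ne\{O\}$, since otherwise $\Phi=O$ will do. Interiors and boundaries of cones are taken in $E$. Put $A_t:=T_{\sqrt t}$. These cones increase with $t$ and have nonempty interior.

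**Lemma 2.1.** *There is a polynomial map $e:\mathbb R\to E$ with the following property. For every $t_0>0$ there is $\rho>0$ such that, for all $t$ near $t_0$,*
$$v+\rho^{-1}\|v\|\,e(t)\in A_t\qquad\forall v\in E.\tag{2}$$
*Moreover, $e(t)\in\operatorname{int}A_t$ for all $t>0$.*

**Proof.** The set
$$U:=\{(t,z)\in\mathbb R\times E:\ z\in\operatorname{int}A_s\text{ for some }s\text{ with }0<s<t\}$$
is open and semialgebraic, and $(0,O)\in\operatorname{cl}U$. It is stable under increasing $t$ and under multiplying $z$ by a positive number. Take an analytic semialgebraic arc $(\tau(s),z(s))$ which starts at $(0,O)$ and lies in $U$ for $s>0$. Its distance from the complement of $U$ is positive and semialgebraic. Hence, for some integer $k$, this distance is at least $s^k$ for small $s>0$.

Let $\tilde z$ be the Taylor polynomial of order $k$ of $z$ at $0$. There are $s_0,c>0$ such that $(\tau(s),\tilde z(s))\in U$ and $\tau(s)\le cs$ for $0<s\le s_0$. With $\delta:=\min\{s_0,1/c\}$, define the polynomial map
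$$e(t):=(1+t)^k\,\tilde z\Big(\frac{\delta t}{1+t}\Big).$$
Since $\tau(\delta t/(1+t))\le t$, we have $(t,e(t))\in U$ for all $t>0$. As $U$ is open, for $t$ near $t_0$ the cone $A_t$ contains a closed ball of $E$ with centre $e(t)$ and fixed radius $\rho$. This gives (2). $\square$

We now work with variables $(t,y)\in\mathbb R\times\mathbb R^m$. In this section a prime denotes $\partial/\partial y_m$. A *sheet* is a triple $(h,\zeta,\sigma)$ in which:

- $h$ is an irreducible real polynomial with $h'\not\equiv0$;
- $\zeta$ is a nonzero polynomial divisible by $h'$;
- $\sigma$ is a rational map into $E$ whose denominator is a power of $\zeta$.

The *base* of the sheet is $Z:=\{h=0,\ \zeta\ne0\}$, which is empty or a manifold of dimension $m$. Its *trace* is $\{(t,\sigma(t,y)):(t,y)\in Z\}$.

**Lemma 2.2.** *Let $S\subseteq(0,+\infty)\times E$ be semialgebraic with $\dim S\le m$. There are finitely many sheets whose traces lie in $S$ and cover all the points $(t,z)\in S$ with $t$ outside a finite set.*

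**Proof.** A set $\{P=0,\ Q_i>0\ \forall i\}$ is the projection of the real algebraic set $\{P=0,\ w_i^2Q_i=1\ \forall i\}$, which has the same dimension. So it is enough to treat $S=(\tau,\varphi)(W)$, where $W$ is a real algebraic set with $\dim W\le m$ and $(\tau,\varphi)$ is a polynomial map.

We use induction on $\dim W$, and may suppose $W$ irreducible. If $\tau$ is constant on $W$, in particular if $\dim W=0$, no sheet is needed. Otherwise put $\widetilde W:=W\times\mathbb R^{m-\dim W}$. Let $\mathcal A$ be its ring of polynomial functions and $F$ the field of fractions of $\mathcal A$. Then $F$ has transcendence degree $m$ over $\mathbb R$, and $\tau$ is transcendental. Complete $\tau$ to a transcendence basis $\tau,\eta_1,\dots,\eta_{m-1}$. By the primitive element theorem, $F=\mathbb R(\tau,\eta_1,\dots,\eta_m)$ for some $\eta_m$.

The relations among these generators are the multiples of an irreducible polynomial $h(t,y)$ which involves $y_m$. Thus $h'$ is nonzero in $\mathcal B:=\mathbb R[t,y]/(h)$. The finitely generated algebras $\mathcal A$ and $\mathcal B$ have the same field of fractions, so
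$$\mathcal A[1/\omega]=\mathcal B[1/\zeta]$$
for some nonzero $\omega\in\mathcal A$ and $\zeta\in\mathcal B$. After a further localization, $\zeta$ is represented by a polynomial divisible by $h'$. Taking $\mathbb R$-algebra homomorphisms into $\mathbb R$ identifies $\{\omega\ne0\}\subseteq\widetilde W$ with $\{h=0,\ \zeta\ne0\}$. Under this identification, $\tau$ becomes $t$ and $\varphi$ becomes a map $\sigma$ of the required form.

The trace of this sheet is $(\tau,\varphi)(W\setminus W_1)$, where $W_1:=\{w\in W:\omega(w,\cdot)\equiv0\}$. Since $W_1$ is a proper algebraic subset of $W$, it has smaller dimension, and the induction hypothesis applies to it. $\square$

**Lemma 2.3.** *Let $(h,\zeta,\sigma)$ be a sheet such that $t>0$ and $\sigma(t,y)\in A_t$ on its base $Z$. There is a polynomial map $\Psi$ which is a positive multiple of $\sigma$ at each point of $Z$ and satisfies*
$$\Psi(t,y)\in A_t\qquad\forall t>0,\ \forall y\in\mathbb R^m.\tag{3}$$

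**Proof.** On $\Omega:=\{t>0,\ \zeta\ne0\}$, consider the Newton correction
$$\chi:=\sigma-h\,\sigma'/h'.$$
(The Wronskian $h'\sigma-h\sigma'$ is also the basic expression in [8].) Since $\chi'=-h\,(\sigma'/h')'$, we have $\chi=\sigma$ and $\chi'=O$ on $Z$. We claim that
$$\gamma(t,y):=\inf\{c\ge0:\ \chi(t,y)+c\,h(t,y)^2e(t)\in A_t\}$$
is finite and locally bounded on $\Omega$.

Near a point where $h\ne0$, this follows from (2) with $v=\chi$. Near a point of $Z$, the implicit function theorem gives, for each $(t,y)$, a point $(t,\tilde y)\in Z$ which differs from it only in the last coordinate and satisfies $|y_m-\tilde y_m|\le c_1|h(t,y)|$. By Taylor's formula,
$$\chi(t,y)=\sigma(t,\tilde y)+v,\qquad\|v\|\le c_2\,h(t,y)^2,$$
with locally uniform constants. The value of $t$ has not changed, so $\sigma(t,\tilde y)\in A_t$. Now (2) gives $\gamma\le c_2/\rho$, and the claim follows.

Put $\kappa:=t\zeta$ and $N:=1+t^2+\|y\|^2+\kappa^{-2}$. The sets $\{(t,y)\in\Omega:N\le r\}$ are compact. The supremum of $\gamma$ on them, taken to be $0$ on the empty set, is therefore a finite, nondecreasing, semialgebraic function of $r$. Hence $\gamma\le cN^k$ on $\Omega$ for some $c>0$ and some integer $k\geq 0$. For a large integer $l$,
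$$\Psi:=\kappa^{2l}\big(\chi+cN^kh^2e(t)\big)$$
is a polynomial map divisible by $\kappa$. It belongs to $A_t$ on $\Omega$ and vanishes at the other points with $t>0$. On $Z$ it equals $\kappa^{2l}\sigma$. $\square$

**Proof of Theorem 2.1. Only if.** Condition (a) follows from the theorems of Carathéodory and Tarski–Seidenberg, and (b) from $B_\varepsilon=\bigcup_{\delta<\varepsilon}B_\delta$. A vector $a$ is orthogonal to $T_\varepsilon$ exactly when the polynomial $\langle a,\Phi\rangle$ vanishes on $B_\varepsilon$, that is, identically. This gives (c).

**If.** We proceed in three parts.

(A) *Generators.* If $A_t=E$, let $S_t$ consist of the vectors of a fixed basis of $E$ and their opposites. Otherwise, let $S_t$ consist of $e(t)$ and the unit vectors of the boundary of $A_t$. In the latter case $-e(t)\notin A_t$. So, for $z\in A_t$, there is a largest $c\ge0$ with $z-ce(t)\in A_t$, and this point is on the boundary. Thus $A_t=\operatorname{cc}S_t$ in both cases.

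The set $S:=\{(t,z):t>0,\ z\in S_t\}$ is semialgebraic. Its fibres have dimension at most $\max\{\dim E-2,0\}\le m-1$, so $\dim S\le m$. Lemmas 2.2 and 2.3 provide finitely many sheets $(h_j,\zeta_j,\sigma_j)$, with bases $Z_j$, and corresponding maps $\Psi_j$.

(B) *Gluing.* Translating $y_m$ in a sheet does not change its trace. Distinct translates of $h_j$ are not proportional, because $h_j$ involves $y_m$. We may therefore choose the sheets so that the $h_j$ are pairwise coprime. The common zeros of two of them then have dimension at most $m-1$, so
$$Z_j^0:=Z_j\setminus\bigcup_{i\ne j}\{h_i=0\}$$
is dense in $Z_j$. The polynomial map
$$\Psi:=\sum_j\Big(\prod_{i\ne j}h_i^2\Big)\Psi_j$$
satisfies (3), and is a positive multiple of $\sigma_j$ at each point of $Z_j^0$.

(C) *Passing to balls.* For $2l\ge\deg\Psi+2$, put
$$\Phi(x):=x_0^{2l}\,\Psi\big(\|x\|^2,\ x_1/x_0,\dots,x_m/x_0\big).$$
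This is a polynomial map divisible by $x_0^2$, and (3) gives $\Phi(B_\varepsilon)\subseteq T_\varepsilon$. The argument of $\Psi$ runs over all of $(0,\varepsilon^2)\times\mathbb R^m$ as $x$ runs over $B_\varepsilon\cap\{x_0\ne0\}$. By (B) and continuity, $\operatorname{cc}\Phi(B_\varepsilon)$ contains $\sigma_j(t,y)$ whenever $(t,y)\in Z_j$ and $t<\varepsilon^2$. By (A), it contains $A_t$ for all but finitely many $t<\varepsilon^2$, and by monotonicity for all of them. Condition (b) now yields (1). $\square$

## 3 The multiplier sets of a constrained extremum problem

Fix integers $m\ge1$ and $0\le p\le m$. Put $D:=\{O_p\}\times\mathbb R_+^{m-p}$ and $D^*:=\mathbb R^p\times\mathbb R^{m-p}_+$. By a *polynomial problem* we mean
$$\min f(x)\quad\text{s.t.}\quad g(x)\in D,\quad x\in\mathbb R^n,\tag{4}$$
where $f$ and $g=(g_1,\dots,g_m)$ are polynomial, together with a feasible reference point, which we place at $O$. Its *degree* is the largest degree of $f,g_1,\dots,g_m$. We write $R$ for the feasible region and
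$$\ell_\lambda(x):=f(x)-f(O)-\langle\lambda,g(x)\rangle.$$

Following [9], set $\Phi:=(f(O)-f,\ g)$ and $\mathcal H:=(0,+\infty)\times D$. Let $\mathcal T_\varepsilon$ be the tangent cone at $O$ to $\operatorname{conv}(\Phi(B_\varepsilon)-\operatorname{cl}\mathcal H)$. Since $\Phi(O)\in\operatorname{cl}\mathcal H$,
$$\mathcal T_\varepsilon=\operatorname{cc}\big(\Phi(B_\varepsilon)\cup(-\mathcal H)\big).\tag{5}$$
The sets of saddle-point multipliers are
$$\Lambda_\varepsilon:=\{\lambda\in D^*:\ell_\lambda\ge0\text{ on }B_\varepsilon\}=\{\lambda:(1,\lambda)\in\mathcal T_\varepsilon^\circ\},$$
$$\Lambda_{\rm loc}:=\bigcup_{\varepsilon>0}\Lambda_\varepsilon,\qquad\Lambda_{\rm glob}:=\bigcap_{\varepsilon>0}\Lambda_\varepsilon.$$
By separation, the local regularity condition $(1,O_m)\notin\mathcal T_\varepsilon$ of [9] is equivalent to $\Lambda_\varepsilon\ne\emptyset$. It implies that $O$ minimizes $f$ on $R\cap B_\varepsilon$. In the same way, the global condition of [9] is equivalent to $\Lambda_{\rm glob}\ne\emptyset$.

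**Theorem 3.1.** *(i) A family $(T_\varepsilon)$ of closed convex cones in $\mathbb R^{1+m}$ is the family $(\mathcal T_\varepsilon)$ of a polynomial problem if and only if it satisfies (a)–(c) and every $T_\varepsilon$ contains $-\mathcal H$.*

*(ii) A family $(M_\varepsilon)$ of closed convex subsets of $D^*$ is the family $(\Lambda_\varepsilon)$ of a polynomial problem if and only if it is semialgebraic, $M_\varepsilon=\bigcap_{\delta<\varepsilon}M_\delta$ for every $\varepsilon$, and its nonempty members have the same lineality space.*

*In both cases one can take $m+1$ variables, with $f$ and $g$ divisible by $x_0^2$.*

**Proof.** (i) Necessity follows from (5) and Theorem 2.1. For sufficiency, take $\Phi=(\Phi_0,\dots,\Phi_m)$ from Theorem 2.1 and set
$$f:=-\Phi_0,\qquad g:=(\Phi_1,\dots,\Phi_m).\tag{6}$$

(ii) **Only if.** The first two conditions are clear. If $\Lambda_\varepsilon\ne\emptyset$, a vector $r$ is in its lineality space exactly when $\pm r\in D^*$ and $\langle r,g\rangle$ vanishes on $B_\varepsilon$. This does not depend on $\varepsilon$.

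**If.** Let $V$ be the common lineality space, with $V=\{O\}$ if all the sets are empty. Put $C_\delta:=\operatorname{cc}(\{1\}\times M_\delta)$ if $M_\delta\ne\emptyset$, and $C_\delta:=\{0\}\times V$ otherwise. These cones decrease as $\delta$ increases. By [11, Theorem 8.2], their lineality space is $\{0\}\times V$, and $(1,\lambda)\in C_\delta$ if and only if $\lambda\in M_\delta$.

Hence the cones $T_\varepsilon:=\operatorname{cl}\bigcup_{\delta<\varepsilon}C_\delta^\circ$ satisfy (a)–(c), and $T_\varepsilon^\circ=\bigcap_{\delta<\varepsilon}C_\delta$. Theorem 2.1 and (6) give a problem with
$$\Lambda_\varepsilon=D^*\cap\bigcap_{\delta<\varepsilon}M_\delta=M_\varepsilon.\qquad\square$$

We can now identify all the relations between global and local multipliers.

**Theorem 3.2.** *Let $G,\Lambda\subseteq\mathbb R^m$. There is a polynomial problem with $\Lambda_{\rm glob}=G$ and $\Lambda_{\rm loc}=\Lambda$ if and only if:*

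*(i) $G\subseteq\Lambda\subseteq D^*$, both sets are convex and semialgebraic, and $G$ is closed;*

*(ii) $\Lambda+0^+G\subseteq\Lambda$ when $G\ne\emptyset$.*

*One can take $m+1$ variables, with $f$ and $g$ divisible by $x_0^2$.*

**Proof. Only if.** Condition (i) is clear. Let $\lambda^0\in G$ and $r\in0^+G$. Then $r\in D^*$. Letting $s\to+\infty$ in $\ell_{\lambda^0+sr}\ge0$ gives $\langle r,g\rangle\le0$ on $\mathbb R^n$. So $\ell_{\lambda+r}\ge\ell_\lambda$ for every $\lambda$, which proves (ii).

**If.** Write $\Lambda=\bigcup_j\{P_j=0,\ Q_{jk}>0\ \forall k\}$. For $0<\delta\le1$ put
$$K_\delta:=\bigcup_j\{\lambda:\ P_j(\lambda)=0,\ \ Q_{jk}(\lambda)\ge\delta\ \forall k,\ \ \|\lambda\|\le1/\delta\},$$
and for $\delta>1$ put $K_\delta:=\emptyset$. These compact sets have union $\Lambda$. Let $N_\delta:=\operatorname{cl}\operatorname{conv}(G\cup K_\delta)$.

We check that $N_\delta\subseteq\Lambda$. This is clear if $G$ or $K_\delta$ is empty. Otherwise, a point of $N_\delta$ is a limit of points $(1-s_k)a_k+s_kb_k$, with $a_k\in\operatorname{conv}K_\delta$, $b_k\in G$ and $s_k\in[0,1]$. We may suppose $a_k\to a$ and $s_k\to s$. If $s>0$, then $b_k$ converges, and the point lies in $\operatorname{conv}(G\cup K_\delta)\subseteq\Lambda$. If $s=0$, then $s_kb_k$ converges to an element of $0^+G$, and the point lies in $\Lambda$ by (ii).

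If $G=\emptyset$, each $N_\delta$ is compact. If $G\ne\emptyset$, each $N_\delta$ lies between $G$ and the sum of $G$ and a ball, and every closed convex set so placed has recession cone $0^+G$. Thus $M_\varepsilon:=\bigcap_{\delta<\varepsilon}N_\delta$ satisfies the conditions of Theorem 3.1(ii). The union of these sets is $\Lambda$, and $M_\varepsilon=G$ for $\varepsilon>1$. $\square$

**Corollary 3.1.** *The sets $\Lambda_{\rm loc}$ of polynomial problems are exactly the convex semialgebraic subsets of $D^*$. Each nonempty one is attained by a problem in $m+1$ variables of which $O$ is a global solution.*

**Proof.** In Theorem 3.2, take for $G$ a single point of $\Lambda$, or $G=\emptyset$ if $\Lambda=\emptyset$. $\square$

## 4 The number of variables

The number $m+1$ in Section 3 cannot be lowered, even if only the closure of $\Lambda_{\rm loc}$ is prescribed. We need two classical facts about complex varieties.

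- A rational map from $\mathbb C^m$ to a projective space becomes a morphism after finitely many blow-ups with smooth centres [5].
- A smooth projective variety $Y$ which is dominated by $W\times\mathbb P^1$, with $\dim W=\dim Y-1$, has no nonzero holomorphic form of top degree [6, Corollary IV.1.11].

**Theorem 4.1.** *For every $m\ge1$ and $0\le p\le m$, there is a compact convex semialgebraic set $\Lambda^0\subseteq D^*$ such that no polynomial problem in at most $m$ variables has $\operatorname{cl}\Lambda_{\rm loc}=\Lambda^0$.*

**Proof.** Fix an even integer $d\ge m+1$, and put
$$P:=\{z\in\mathbb R^m:z_1^d+\dots+z_m^d\le1\},\qquad\Lambda^0:=c+\{\mu:\langle\mu,z\rangle\le1\ \ \forall z\in P\},$$
with $c$ chosen so that $\Lambda^0\subseteq\operatorname{int}D^*$. Suppose that a problem in $n\le m$ variables has $\operatorname{cl}\Lambda_{\rm loc}=\Lambda^0$. By adding dummy variables we may take $n=m$.

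By convexity, $\Lambda_{\rm loc}$ contains a neighbourhood of $c$. Since $\ell_{c+\mu}=\ell_c-\langle\mu,g\rangle$, taking for $\mu$ small positive and negative multiples of the coordinate vectors gives $\|g\|\le C\ell_c$ near $O$, for some $C>0$. Also $\ell_c\not\equiv0$, for otherwise $g\equiv O$ and $\Lambda_{\rm loc}=D^*$. Let $A$ be the set of limits of $g(x^k)/\ell_c(x^k)$ along sequences $x^k\to O$ with $\ell_c(x^k)>0$. This set is compact. If $c+\mu\in\Lambda_{\rm loc}$, then $\langle\mu,\cdot\rangle\le1$ on $A$. Hence $A\subseteq P$.

We claim that $A$ contains the boundary $\partial P$. Suppose $z^0\in\partial P\setminus A$. By strict convexity, there is $\mu$ with $\langle\mu,z^0\rangle=1$ and $\langle\mu,z\rangle<1$ on the rest of $P$. For small $\eta>0$, we have $(1+\eta)\langle\mu,\cdot\rangle<1$ on $A$, and $c+(1+\eta)\mu\in D^*$. Near $O$, the map $g$ vanishes wherever $\ell_c$ does. It follows that $c+(1+\eta)\mu\in\Lambda_{\rm loc}$. This vector is not in $\Lambda^0$, a contradiction which proves the claim.

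If $m=1$, the claim is impossible, since a bounded rational function of one variable has only one limit at $0$.

Let $m\ge2$. The Zariski closure of $\partial P$ in $\mathbb P^m(\mathbb C)$ is the smooth irreducible hypersurface
$$Y:=\{z_1^d+\dots+z_m^d=z_0^d\}.$$
Take a composition $\pi:X\to\mathbb C^m$ of blow-ups with smooth centres such that $[\ell_c:g_1:\dots:g_m]\circ\pi$ extends to a morphism $\varphi:X\to\mathbb P^m$. As $\pi$ is proper, $\varphi(\pi^{-1}(O))$ is an algebraic set containing $A$, and hence $Y$. The components of $\pi^{-1}(O)$ have dimension at most $m-1$. So one of them has dimension $m-1$ and is mapped onto $Y$.

This component is a divisor contracted by $\pi$. It is therefore birational to an exceptional divisor of one of the blow-ups, which is a projective bundle with fibres of positive dimension. Thus it is birational to some $W\times\mathbb P^1$, and $Y$ has no nonzero holomorphic form of top degree. But the canonical bundle of $Y$ is $\mathcal O_Y(d-m-1)$, which has a nonzero section. $\square$

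## 5 The degree

When the whole family $(\Lambda_\varepsilon)$ is prescribed, no bound on the degree is possible, whatever the number of variables.

**Example 5.1.** Let $p=m=1$, let $k$ be a positive integer, and put $M_\varepsilon=[-\varepsilon^{-k},\varepsilon^{-k}]$. This family occurs, by Theorem 3.1. In any problem which realizes it, $g\not\equiv0$ and $|g(x)|\le\|x\|^k(f(x)-f(O))$. Hence $\deg g>k$.

The situation changes when only $\Lambda_{\rm loc}$ is prescribed. We shall replace monomials by new variables tied by quadratic equations, a standard device (see Shor [12]). A plain substitution leaves an error of first order in these equations, which their squares cannot absorb, so we correct it to second order.

**Theorem 5.1.** *Every convex semialgebraic set $\Lambda\subseteq D^*$ is the set $\Lambda_{\rm loc}$ of a polynomial problem of degree at most four.*

**Proof.** By Theorem 3.2, $\Lambda$ is attained by a problem whose map $\Phi$ has the form $x_0\widetilde\Phi(x)$, with $\widetilde\Phi(O)=O$. Let $d\ge\max\{2,\deg\widetilde\Phi\}$. Introduce variables $z_\alpha$ for the multi-indices with $1\le|\alpha|\le d$. Identify those with $|\alpha|=1$ with the $x_i$, and let $z_\alpha:=1$ for $\alpha=0$.

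For $|\alpha|\ge2$, choose $i$ with $\alpha_i>0$, let $\alpha^-$ be obtained by lowering $\alpha_i$ by one, and put
$$q_\alpha:=z_\alpha-x_iz_{\alpha^-}.$$
Let $Q:=\sum q_\alpha^2$, and let $I$ be the ideal generated by the $q_\alpha$. With $\beta$ running over the terms of the chain $\alpha,\alpha^-,\alpha^{--},\dots$ which have $|\beta|\ge2$, telescoping gives
$$z_\alpha-x^\alpha=\sum_\beta x^{\alpha-\beta}q_\beta\in I.$$
Consequently
$$\Big(z_\alpha-\sum_\beta z_{\alpha-\beta}\,q_\beta\Big)-x^\alpha=\sum_\beta\big(x^{\alpha-\beta}-z_{\alpha-\beta}\big)q_\beta\in I^2.$$
The first bracket has degree at most three. So there is a map $\Theta=(\Theta_0,\dots,\Theta_m)$ of degree at most three such that the components of $\Theta(z)-\widetilde\Phi(x)$ lie in $I^2$. In particular $\Theta(O)=O$, and $\|\Theta(z)-\widetilde\Phi(x)\|\le CQ(z)$ near $O$. Define
$$\hat f:=Q-x_0\Theta_0,\qquad\hat g:=x_0\,(\Theta_1,\dots,\Theta_m).\tag{7}$$
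For each $\lambda$, the function $\hat\ell_\lambda:=\hat f-\langle\lambda,\hat g\rangle$ satisfies, near $O$,
$$\big|\hat\ell_\lambda(z)-\ell_\lambda(x)-Q(z)\big|\le C_\lambda|x_0|\,Q(z).$$
Thus $\hat\ell_\lambda(z)\ge\ell_\lambda(x)$ for $z$ near $O$, with equality when $z_\alpha=x^\alpha$ for all $\alpha$. The two problems therefore have the same local multipliers. $\square$

To see what lower degrees can do, we use the criterion of Ahmadi and Zhang [1, Theorem 3.1]. *A polynomial of degree at most three has a local minimum at $O$ if and only if its gradient at $O$ vanishes, its Hessian at $O$ is positive semidefinite, and the gradient of its cubic part vanishes on the kernel of that Hessian.*

The union of an open ball with any subset of its boundary is convex. These sets already distinguish degrees two, three and four.

**Theorem 5.2.** *Let $p=m$, and let $Y$ be a subset of the unit sphere $\mathbb S$ of $\mathbb R^m$. Then $B_1\cup Y$ is the set $\Lambda_{\rm loc}$ of a polynomial problem:*

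*(i) of degree at most two if and only if $Y=\mathbb S$;*

*(ii) of degree at most three if and only if $Y$ is constructible;*

*(iii) of degree at most four, or equivalently of some degree, if and only if $Y$ is semialgebraic.*

**Proof.** Part (iii) follows from Corollary 3.1 and Theorem 5.1. We prove (i) and (ii) together.

**Only if.** In degree at most three, the criterion gives $\Lambda_{\rm loc}=\Sigma\cap\Gamma$. Here
$$\Sigma:=\{\lambda:\nabla\ell_\lambda(O)=O,\ \nabla^2\ell_\lambda(O)\succeq0\}$$
is closed, and $\Gamma$ is the set where the condition on the cubic part holds. In degree at most two, $\Gamma=\mathbb R^m$, so $Y=\mathbb S$.

In general $\Gamma$ is constructible. Indeed, cover $\mathbb R^m$ by the finitely many constructible sets on which $\nabla^2\ell_\lambda(O)$ has a given rank and a given minor of that order is nonzero. On each of them the kernel has a basis which is rational in $\lambda$, with that minor as denominator. The condition defining $\Gamma$ then amounts to finitely many polynomial equations. Since $\Sigma$ contains $\operatorname{cl}B_1$, we get $Y=\mathbb S\cap\Gamma$.

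**If.** Put the description of $Y$ in conjunctive normal form. Merging inequations by sums of squares and equations by products, we obtain
$$Y=\{\lambda\in\mathbb S:\ q_j(\lambda)\ne0\text{ or }r_j(\lambda)=0,\ \text{ for } j=1,\dots,J\}$$
with polynomials $q_j,r_j$. We include the trivial clause $q=r=0$ in the list.

Fix a clause $(q,r)$ and an integer $d\ge1$ which bounds both degrees. Take variables $u=(u_0,\dots,u_d)$, with $u_k\in(\mathbb R^m)^{\otimes k}$, and put $v(\lambda):=(1,\lambda,\dots,\lambda^{\otimes d})$. Choose linear forms $\tilde q,\tilde r$ with $\tilde q(v(\lambda))=q(\lambda)$ and $\tilde r(v(\lambda))=r(\lambda)$. The quadratic form
$$a_\lambda(u):=\sum_{k<d}\Big(\|u_{k+1}\|^2+\|u_k\|^2-2\langle u_{k+1},\lambda\otimes u_k\rangle\Big)+\tilde q(u)^2$$
is affine in $\lambda$, and can be rewritten as
$$a_\lambda(u)=\sum_{k<d}\|u_{k+1}-\lambda\otimes u_k\|^2+(1-\|\lambda\|^2)\sum_{k<d}\|u_k\|^2+\tilde q(u)^2.$$
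For $\|\lambda\|<1$ it is positive definite. For $\|\lambda\|=1$ it is positive semidefinite, with kernel $\mathbb Rv(\lambda)$ if $q(\lambda)=0$ and kernel $\{O\}$ otherwise. With one more scalar variable $w$, consider
$$a_\lambda(u)+w^2+w\,\tilde r(u)^2.\tag{8}$$
By the criterion, (8) has a local minimum at $O$ for every $\lambda\in B_1$. For $\lambda\in\mathbb S$ it has one exactly when $q(\lambda)\ne0$ or $r(\lambda)=0$. For the trivial clause and $\|\lambda\|>1$ it has none, since $a_\lambda(v(\lambda))<0$.

Add the functions (8) over all the clauses, using disjoint sets of variables. The sum has the form $f-\langle\lambda,g\rangle$, where $f$ and $g$ vanish at $O$, and $\Lambda_{\rm loc}=B_1\cup Y$. For $Y=\mathbb S$ the trivial clause suffices, and the degree is two. $\square$

**Example 5.2.** Let $m\ge2$ and let $Y$ be a closed hemisphere. Since $\mathbb S$ is irreducible, a constructible subset of it is either nowhere dense or dense. So $Y$ is not constructible, and $B_1\cup Y$ requires degree four. The necessity argument applies equally to a translate of this set contained in $\operatorname{int}D^*$, after adding the closed conditions $\lambda\in D^*$ and $\ell_\lambda(O)=0$ to $\Sigma$. Hence Theorem 5.1 is optimal for all $m\ge2$ and all $p$.

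## 6 Comparison with calmness and metric regularity

Let $p=m$. In the terminology of [9], the map $g$ is *metrically regular* at $O$ if, for some $L>0$,
$$\operatorname{dist}(x,R)\le L\|g(x)\|\quad\text{for all }x\text{ near }O.\tag{9}$$
The problem is *calm* at $O$ if $f(x)-f(O)+\rho\|g(x)\|\ge0$ near $O$ for some $\rho>0$. In that case $O$ is a local solution.

Calmness holds whenever $\Lambda_{\rm loc}\ne\emptyset$ [9, Theorem 5.1], so it does not restrict the nonempty sets in Corollary 3.1. Metric regularity imposes exactly one restriction.

**Theorem 6.1.** *Let $p=m$, and let $\Lambda\subseteq\mathbb R^m$ be convex and semialgebraic. There is a polynomial problem which satisfies (9) and has $\Lambda_{\rm loc}=\Lambda$ if and only if $\Lambda=\mathbb R^m$ or $\operatorname{int}\Lambda=\emptyset$. It can be chosen calm at $O$ and of degree at most four.*

**Proof. Only if.** Suppose $\operatorname{int}\Lambda\ne\emptyset$. Then $\nabla\ell_\lambda(O)=O$ on an open set of vectors $\lambda$, so the Jacobian of $g$ vanishes at $O$. Thus $g$ has Lipschitz constant $1/(2L)$ on some $B_{2\delta}$ on which (9) holds. For $x\in B_\delta$, a nearest point of $R$ lies in $B_{2\delta}$, and so
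$$\operatorname{dist}(x,R)\le L\|g(x)\|\le\tfrac12\operatorname{dist}(x,R).$$
Hence $g$ vanishes on $B_\delta$, and $\Lambda=\mathbb R^m$.

**If.** For $\Lambda=\mathbb R^m$, take $f=0$ and $g=O$. Otherwise $\Lambda$ lies in a hyperplane $\langle b,\lambda\rangle=\beta$, with $b\ne O$. Starting from (7), put
$$f:=\hat f+\beta x_0,\qquad g:=\hat g+x_0b.\tag{10}$$
Then $\ell_\lambda=\hat\ell_\lambda+(\beta-\langle b,\lambda\rangle)x_0$, and $\nabla\hat\ell_\lambda(O)=O$. A local multiplier must therefore lie in the hyperplane, where $\ell_\lambda=\hat\ell_\lambda$. So $\Lambda_{\rm loc}=\Lambda$.

The region $R$ contains $\{x_0=0\}$, and $\|g\|\ge\frac12\|b\|\,|x_0|$ near $O$. This gives (9). Finally, $f\ge-C|x_0|$ near $O$, which gives calmness. $\square$

**Remark.** Let instead $p=0$, and let $\Lambda$ be any convex semialgebraic subset of the simplex $\{\lambda\ge0:\sum\lambda_i=1\}$. Formula (10), with $b=(1,\dots,1)$ and $\beta=1$, again yields $\Lambda_{\rm loc}=\Lambda$. Now $\partial g_i/\partial x_0(O)=1$ for every $i$. So all these sets occur in degree at most four under the Mangasarian–Fromovitz constraint qualification.

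## 7 Further developments

The bounds on the number of variables and on the degree come from different constructions, and the trade-off between them for a given set is not determined here. The proof of Theorem 5.2 shows that, in degree three, $\Lambda_{\rm loc}$ is the intersection of a spectrahedron with a constructible set. Beyond the case of the ball, we do not know which convex sets of this form occur.

## References

[1] Ahmadi A.A. and Zhang J., *Complexity Aspects of Local Minima and Related Notions*, Adv. Math., Vol. 397, 108119, 2022; arXiv:2008.06148.

[2] Bochnak J., Coste M. and Roy M.-F., *Real Algebraic Geometry*, Springer, Berlin, 1998.

[3] Fernando J.F. and Gamboa J.M., *Polynomial Images of $\mathbb R^n$*, J. Pure Appl. Algebra, Vol. 179, pp. 241–254, 2003.

[4] Giannessi F., *Constrained Optimization and Image Space Analysis*, Vol. 1, Springer, New York, 2005.

[5] Hironaka H., *Resolution of Singularities of an Algebraic Variety over a Field of Characteristic Zero, I, II*, Ann. of Math., Vol. 79, pp. 109–326, 1964.

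[6] Kollár J., *Rational Curves on Algebraic Varieties*, Springer, Berlin, 1996.

[7] Kuhn H.W. and Tucker A.W., *Nonlinear Programming*, Proc. Second Berkeley Symposium on Mathematical Statistics and Probability, pp. 481–492, 1951.

[8] Kummer M., Plaumann D. and Vinzant C., *Hyperbolic Polynomials, Interlacers, and Sums of Squares*, Math. Program., Vol. 153, pp. 223–245, 2015; arXiv:1212.6696.

[9] Moldovan A. and Pellegrini L., *On a Necessary and Sufficient Condition for Regularity in Constrained Optimization*, Working Paper 31, Dipartimento di Scienze Economiche, Università di Verona, 2006.

[10] Ramana M. and Goldman A.J., *Some Geometric Results in Semidefinite Programming*, J. Global Optim., Vol. 7, pp. 33–50, 1995.

[11] Rockafellar R.T., *Convex Analysis*, Princeton University Press, Princeton, 1970.

[12] Shor N.Z., *Class of Global Minimum Bounds of Polynomial Functions*, Cybernetics, Vol. 23, pp. 731–734, 1987.
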